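# A Square-Root Law for Planning with the Specific Information Gain in Occupancy Maps, under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** The active perception game of He et al. learns to predict the specific information gain, which is the entropy reduction that observations actually produce. Its regret bound depends on the approximation ratio $\gamma$ of a planner for this quantity, and a ratio of order $1/\log k$ was proposed for paths of $k$ views. We determine how large $\gamma$ can be. We consider one batch of views of an occupancy map with a uniform prior, symmetric sensor noise, arbitrary sensor footprints, and a free choice among the candidate viewpoints at each step. Suppose the planner knows every future reading. We give a polynomial-time planner with $\gamma=\Omega(1/\sqrt{k\log k})$. Under the randomized Exponential Time Hypothesis (ETH), no planner with running time $L^{\mathrm{polylog}\,k}$ on inputs of length $L$ improves on this by more than a polylogarithmic factor in $k$. The hard instances have a weak sensor and many candidates, and their readings are drawn from the robot's own model. For a fixed sensor with log-odds increment $\eta\le1$, the best ratio over all horizons is $\Theta(\eta)$ under the same hypothesis. Greedy maximization of the expected information gain already attains this order.

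## I. Introduction

A robot chooses viewpoints before it knows what they will reveal. It usually maximizes the expected information gain, which can differ considerably from the gain it goes on to realize. He, Tao, Spasojevic, Kumar and Chaudhari [1] propose to learn this difference online and to plan with an estimate of the realized, or *specific*, information gain $r^*$. Their regret bound against the best paths in hindsight is

$$
O(T^{3/4}+\lambda T+\Delta),\qquad \Delta=(1-\gamma)\sum_t\max_x r_t^*(x).
$$

The first two terms come from estimation, and the third comes from planning. The bound is conditional on a planner that collects a fraction $\gamma$ of the best specific gain. Section III-B of [1] suggests the eSIP planner [2], with $\gamma=(1-1/e)/(1+\log_2k)$ for a horizon of $k=\Delta t$ views.

That guarantee requires diminishing returns, which the specific gain does not have. For a voxel with prior $1/2$ and a sensor of accuracy $0.7$, one reading gains $0.082$ nats. Two agreeing readings gain $0.262$ nats, and two conflicting readings gain nothing. This raises the question of what $\gamma$ would be if estimation were perfect.

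We answer it for one batch of views of an initially unknown occupancy map, in the model of Section III-A. Table I summarizes the results.

| Planner | Horizon $k$, worst sensor | Sensor $\eta$, worst horizon |
|---|---|---|
| No foresight, any running time | $\Theta(1/k)$ | $\Theta(\eta)$ |
| Perfect foresight, efficient | $k^{-1/2}$ up to $\mathrm{polylog}\,k$ | $\Theta(\eta)$ |
| Perfect foresight, exhaustive search | $1$ | $1$ |

**Table I. Best guaranteed ratio $\gamma$.** The impossibility results in the middle row assume randomized ETH. Everything else is unconditional.

In the worst case over sensors, perfect prediction therefore improves the guarantee of an efficient planner by a factor of about $\sqrt k$. A second factor of $\sqrt k$ is lost to computation. For a fixed sensor and long horizons, perfect prediction improves the guarantee by at most an absolute constant.

## II. Related Work

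<u>Guarantees for the expected gain:</u> Mutual information is monotone and submodular when observations are conditionally independent [3]. For such objectives, greedy selection of one candidate per step has ratio $1/2$ [4]. Recursive greedy methods lose a logarithmic factor under motion constraints [2], [5]. Recent guarantees for view selection also rest on submodularity [6], [7].

<u>The specific gain:</u> DeWeese and Meister [8] study the entropy reduction caused by a single observation. Diminishing returns are known to fail once one conditions on realized outcomes [9]. The guarantees in [9] still compare expected gains of policies, whereas the benchmark in [1] is the best realized gain. We know of no earlier characterization of the approximation ratio for that benchmark.

<u>Algorithms and hardness for related objectives:</u> Weak readings make the specific gain nearly quadratic. Chan, Papailiopoulos and Rubinstein [10] approximate $k$-sparse principal component analysis within $\sqrt k$ by correlating with a single column, and they prove constant-factor hardness results. Our seeded paths use their idea. We need an additional step because the gain of a voxel saturates.

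Our main reduction labels random sets of clauses with partial assignments, following Dinur and Manurangsi [11]. Their agreement theorem concerns one label per set. A path in our problem can put $\sqrt k$ labels on one set, so we prove an agreement lemma that allows many labels. Its halving argument is of a standard kind and resembles the lower bound for two-query linear locally decodable codes [12]. The reduction for a fixed sensor uses Feige's idea of testing agreement among several provers [13].

## III. Method

### A. Problem Formulation

The scene consists of independent uniform bits $\Theta_v\in\{\pm1\}$, indexed by a finite set $V$ of voxels. At each step $s=1,\dots,k$, where $k\ge2$, the robot chooses one of finitely many candidate viewpoints. Every sequence $x=(x_1,\dots,x_k)$ of choices is a feasible *path*.

Each candidate has a *footprint*, which is an arbitrary subset of $V$, and returns one reading for each voxel in it. Given $\Theta$, all readings are independent, and each is correct with probability $e^\eta/(1+e^\eta)$. The sensor strength $\eta\in(0,1]$ is rational.

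Let $u_{s,j}\in\{0,\pm\eta\}^V$ be the log-odds update produced by candidate $j$ at step $s$. A path has log-odds map and specific gain

$$
z(x)=\sum_su_{s,x_s},\qquad r^*(x)=\sum_v\psi(z_v(x)),
$$

where $\psi(z)=\ln2-H_2\big(1/(1+e^{-z})\big)$ and $H_2$ is the binary entropy in nats. Its expected gain is $r(x)=\mathbb E\,r^*(x)$. We write $m_v(x)$ for the number of footprints on $x$ that contain $v$, and $r^*_{\max}=\max_xr^*(x)$.

A *causal* planner knows the footprints and sees readings only at viewpoints it has visited. A planner with *foresight* is given every $u_{s,j}$, so it has no estimation error. A planner is *efficient* if it runs in time $L^{O(\log^ak)}$ for a constant $a$, where $L$ is the input length. This allows the quasi-polynomial running time of recursive greedy methods.

A planner with output $X$ has *ratio at least* $\gamma$ on an instance if

$$
\mathbb E\,r^*(X)\ge\gamma\,\mathbb E\,r^*_{\max}. \tag{1}
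$$

The expectations are over the scene, the readings and the planner's coins. The inequality assumed in [1], applied to one batch, implies (1).

Define $\phi(z)=\min\{z^2,1\}$ and, for vectors, $\Phi(z)=\sum_v\phi(z_v)$. Since $\psi(0)=0$, $\psi\le\ln2$ and $\psi'(z)=z/(4\cosh^2(z/2))$, we have

$$
\phi(z)/11\le\psi(z)\le\min\{z^2/8,\ \phi(z)\}. \tag{2}
$$

Subadditivity of $\min\{|z|,1\}$ gives

$$
\phi(z\pm z')\le2\phi(z)+2\phi(z'). \tag{3}
$$

> **The source of the difficulty.** Before saturation, $m$ readings of a voxel have expected gain of order $m\eta^2$. If they all agree, their specific gain is of order $m^2\eta^2$. Competing with the best path in hindsight thus requires finding many views that agree on shared voxels. This is a constraint satisfaction problem, even when all readings are known.

### B. Planning with foresight

Fix a reference path $x^0$, and set

$$
d_{s,j}=u_{s,j}-u_{s,x_s^0},\qquad y(x)=\sum_sd_{s,x_s}=z(x)-z(x^0).
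$$

The entries of $d_{s,j}$ lie in $\{0,\pm\eta,\pm2\eta\}$, and the reference choice contributes zero. The planner builds a list that contains $x^0$ and the following paths.

(a) <u>A thinned greedy path:</u> Greedily maximize the monotone submodular function

$$
A(x)=\sum_v\min\Big\{1,\sum_sd_{s,x_s,v}^2\Big\}.
$$

Then replace each choice by the reference choice independently with probability $1/2$.

(b) <u>Seeded paths:</u> Start with $B_0=\emptyset$. In stage $i=1,2,\dots$, form a seed $w$ from each vector $d_{s,j}$ by setting its coordinates in $B_{i-1}$ to zero. For each seed, list a path that maximizes $\langle w,y(x)\rangle$. This maximization separates over the steps.

Among the paths $x$ of this stage and the thresholds $R\in\{1,2,4,\dots\}$, maximize $R|E|$, where

$$
E=\{v\notin B_{i-1}:|y_v(x)|\ge R\}.
$$

Stop if the maximum is zero. Otherwise call the maximizer $(x^i,R_i,E_i)$ and put $B_i=B_{i-1}\cup E_i$.

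(c) <u>Mixed paths:</u> For each $J$ with $\sum_{i\le J}1/R_i\le2$, draw independent fair bits $\omega_1,\dots,\omega_J\in\{0,1\}$. Independently at each step, copy the choice of $x^i$ with probability $\omega_i/(2R_i)$. Use the reference choice with the remaining probability.

The planner returns the listed path with the largest $\Phi(z(x))$. There are at most $|V|+1$ stages, so it runs in polynomial time.

Step (c) handles saturation. A path that drives some voxels to level $R$ needs only about a $1/R$ fraction of its views to bring them to a constant level. The remaining steps can serve other voxels.

## IV. Analysis

All results refer to the model of Section III-A, and $c>0$ denotes an absolute constant. We have not optimized constants. The lemmas and full proofs are in the Appendix.

### A. Bound on the ratio without foresight

**Theorem 1.** *The greedy path for the expected gain has ratio at least $c\max\{\eta,1/k\}$. For every $\eta$ and $k$, there is an instance on which every causal planner has ratio at most $4\max\{\eta,1/k\}$.*

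This excludes a ratio of order $1/\log k$ for causal robots. It leaves open whether a perfect estimate of the specific gain would restore that ratio.

### B. Bound on the ratio with foresight

**Theorem 2.** *For every realization of the readings, the planner of Section III-B satisfies*

$$
\mathbb E\,r^*(X)\ge c\max\Big\{\eta,\frac1{\sqrt{k\log k}}\Big\}\,r^*_{\max},
$$

*where the expectation is over its coins.*

Randomized ETH implies that no bounded-error algorithm decides 3-SAT with $m$ clauses in time $2^{o(m)}$ [14]. Our main result is that, under this hypothesis, the exponent $1/2$ is optimal.

**Theorem 3.** *Assume randomized ETH. For every $a\ge0$ there is a $b$ such that no planner with foresight and running time $L^{O(\log^ak)}$ has ratio at least*

$$
\frac{(\log k)^b}{\sqrt k}
$$

*on all instances with sufficiently large $k$. The hard instances have $\eta=k^{-1/2}$ and up to $2^{\mathrm{poly}(k)}$ candidates and voxels.*

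In the construction, the steps are the lines of a finite plane, and a voxel is a partial assignment attached to a point. A satisfying assignment makes all $\sqrt k$ lines through each point see the same voxel. Lemmas 3 and 4 show that polylogarithmic average overlap is already enough to recover a nearly satisfying assignment.

By Theorem 1, a ratio this small requires a sensor that weakens as $k$ grows. The next theorem treats a fixed sensor.

**Theorem 4.** *Fix $\eta<1/24$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time planner with foresight has ratio at least $24\eta$ on all instances with this sensor. Under randomized ETH, no efficient planner does.*

### C. Consequences for the regret of active perception

For one batch, the regret of [1] is $\varrho=r^*_{\max}-r^*(X)$. Theorem 3 can be restated in these terms.

**Corollary 5.** *Assume randomized ETH. For every efficient planner, even with foresight, there are instances with arbitrarily large $k$ on which*

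$$
\mathbb E\,\varrho>\Big(1-\frac{\mathrm{polylog}\,k}{\sqrt k}\Big)\mathbb E\,r^*_{\max}.
$$

This does not contradict the conditional regret theorem of [1]. It limits the values of $\gamma$ that can be inserted into it. Better estimation cannot prevent $\Delta$ from being almost the entire benchmark in the worst case.

**Remark 6.** The impossibility results also apply to planning on roadmaps, since our model is the case of a complete layered graph. The positive results use the free choice at each step and the uniform prior. Some restriction on the prior is needed in Theorem 2. For fixed $\eta\le1/5$ and a partly known map, it is NP-hard to decide from given readings whether any path has positive specific gain.

## V. Conclusion

We characterized the planning term of the active perception game for one batch of views of an initially unknown occupancy map. Under randomized ETH, the best efficient ratio with perfect foresight is $k^{-1/2}$ up to logarithmic factors. For a fixed sensor and unrestricted horizons, the expected information gain gives the best worst-case guarantee up to a constant.

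It remains open whether the square-root ratio is attainable on general roadmaps. Our hard instances also use arbitrary footprints, and geometric restrictions on visibility may permit better ratios.

## Appendix

**Lemma 1.** *Let $Z=\sum_iZ_i$ have independent terms. Suppose $Z_i$ equals a constant plus $a_i$ times a Bernoulli variable with mean in $[1/4,3/4]$. Then*

$$
\mathbb E\,\phi(Z)\ge\tfrac1{256}\min\Big\{1,\sum_ia_i^2\Big\}.
$$

*Proof.* Let $Z'$ be an independent copy of $Z$. Then $S=Z-Z'=\sum_ia_i\zeta_i$, where the $\zeta_i\in\{0,\pm1\}$ are independent, symmetric, and nonzero with probability at least $3/8$. Thus $\mathbb E\zeta_i^4\le3(\mathbb E\zeta_i^2)^2$, and so $\mathbb ES^4\le3(\mathbb ES^2)^2$.

By the Paley–Zygmund inequality, $S^2\ge\frac12\mathbb ES^2\ge\frac3{16}\sum_ia_i^2$ with probability at least $1/12$. Hence $\mathbb E\phi(S)\ge\frac1{64}\min\{1,\sum_ia_i^2\}$. Finally, (3) gives $\mathbb E\phi(S)\le4\mathbb E\phi(Z)$. ∎

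***Proof of Theorem 1.*** Apply Lemma 1 to each voxel, conditionally on $\Theta$. Together with (2), this gives

$$
r(x)\ge\frac1{2816}\sum_v\min\{1,m_v(x)\eta^2\}.
$$

For any readings, (2) and $m_v\le k$ give

$$
r^*(x)\le\sum_v\min\{1,m_v^2\eta^2\}\le\min\{k,1/\eta\}\sum_v\min\{1,m_v\eta^2\}.
$$

The greedy path achieves half of $\max_xr(x)$ [3], [4], which proves the first claim.

For the second claim, take one voxel and let $t=\min\{k,\lfloor1/\eta\rfloor\}$. Each of the first $t$ steps has $2t$ candidates that see the voxel. All other footprints are empty. With probability at least $1-t4^{-t}\ge3/4$, each of these steps offers a correct reading. Therefore $\mathbb E\,r^*_{\max}\ge3t^2\eta^2/44$.

A causal planner receives $t$ conditionally independent readings. Its expected gain is their mutual information with the voxel, which is at most $t\psi(\eta)\le t\eta^2/8$. Its ratio is less than $2/t\le4\max\{\eta,1/k\}$. ∎

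***Proof of Theorem 2.*** Let $x^*$ maximize $\Phi(y(x))$, with value $\Gamma$. If $\Gamma=0$, all paths have the same gain, so assume $\Gamma>0$. Put

$$
A^*=\max_xA(x),\qquad\Lambda=4+\log_2k,\qquad\theta=(k\Lambda)^{-1/2}.
$$

We first show that some listed path $x$ satisfies

$$
\mathbb E\,\Phi(y(x))\ge\gamma_0\Gamma,\qquad\gamma_0=\frac{\max\{\eta,\theta\}}{16\cdot8320}. \tag{4}
$$

*The thinned path.* By Lemma 1 and the greedy guarantee, the path in (a) has expected value at least $A^*/512$. Each entry $d$ satisfies $|d|\le d^2/\eta$. Consequently,

$$
\phi(y_v(x))\le\min\Big\{1,\sum_s|d_{s,x_s,v}|\Big\}\le\frac1\eta\min\Big\{1,\sum_sd_{s,x_s,v}^2\Big\},
$$

and $A^*\ge\eta\Gamma$. This proves (4) when $A^*\ge\theta\Gamma$.

Assume now that $A^*<\theta\Gamma$. Then $\eta<\theta$, so $4k\eta^2\le1$. The truncation in $A$ is therefore inactive, and $|y_v(x)|\le2k\eta\le\sqrt k$ for all $x$ and $v$. Let $W=\theta\Gamma/16$. If a seeded path has $\Phi(y(x))\ge W$, then (4) holds. Assume that none does.

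*The seeded paths.* We claim that every stage with $|B_{i-1}|<W$ has maximum $M=\max R|E|\ge W$. Let $w_s$ be the seed formed from $d_{s,x_s^*}$ in that stage, and let $y^{(s)}$ be the vector $y(x)$ of its listed path. Optimality of that path gives

$$
\sum_s\langle w_s,y^{(s)}\rangle\ge\sum_s\langle w_s,y(x^*)\rangle=\sum_{v\notin B_{i-1}}y_v(x^*)^2\ge\Gamma-|B_{i-1}|\ge\frac\Gamma2.
$$

Coordinates with $|y_v^{(s)}|<1$ contribute at most $\|w_s\|_2\sqrt W$ to the $s$th inner product. The other coordinates outside $B_{i-1}$ fall into at most $\Lambda$ dyadic ranges $R\le|y_v^{(s)}|<2R$. Each range has at most $M/R$ coordinates, so it contributes at most $4\eta M$. Also, $\sum_s\|w_s\|_2\le\sqrt{kA^*}\le\sqrt{k\theta\Gamma}$. Hence

$$
\frac\Gamma2\le\sqrt{k\theta\Gamma W}+4k\eta\Lambda M\le\frac\Gamma4+\frac{4M}\theta.
$$

This proves the claim.

*The mixed path.* By the claim, there is a first stage $J$ with $|B_J|\ge W$, and

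$$
\sum_{i\le J}\frac1{R_i}\le\frac{|B_{J-1}|}W+1\le2.
$$

The planner therefore lists a mixed path $x$ for this $J$. Given the bits $\omega_i$, the vector $y(x)$ has mean $\mu=\sum_{i\le J}\omega_iy(x^i)/(2R_i)$. Each coordinate has conditional variance at most $4k\eta^2\le1$.

For $v\in E_i$, flipping $\omega_i$ changes $\mu_v$ by at least $1/2$. Thus $|\mu_v|\ge1/4$ with probability at least $1/2$. On this event, Cantelli's inequality gives $|y_v(x)|\ge1/8$ with conditional probability at least $1/65$. Summing over $v\in B_J$ yields $\mathbb E\,\Phi(y(x))\ge W/8320$. This completes the proof of (4).

*Removing the reference.* Let $F=\Phi(z(X))$ for the returned path $X$. Since $x^0$ is listed, (3) gives $\Phi(y(x))\le4F$ for every listed $x$. Thus $\Gamma\le4\mathbb EF/\gamma_0$, and

$$
r^*_{\max}\le2\Gamma+2\Phi(z(x^0))\le\frac{10\,\mathbb EF}{\gamma_0}\le\frac{110\,\mathbb E\,r^*(X)}{\gamma_0}.\qquad∎
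$$

The next lemma reduces the hardness results to statements about footprints. Write

$$
Q(x)=\sum_vm_v(x)^2,\qquad Q^*=\max_xQ(x).
$$

**Lemma 2.** *Suppose all footprints have size at most $f$, and $\eta\,m_v(x)\le1$ for all $x$ and $v$. Replace every candidate by $2k2^f$ copies with independent readings. If a planner has ratio at least $\gamma$ on the resulting instance, then $O(1/\gamma)$ simulations of it find a path with $Q(x)\ge\gamma Q^*/6$, with probability at least $0.9$.*

*Proof.* Fix a path attaining $Q^*$. Each copy reads its whole footprint correctly with probability at least $2^{-f}$. With probability at least $1-ke^{-2k}\ge1/2$, every candidate on the path has such a copy. By (2), $\mathbb E\,r^*_{\max}\ge\eta^2Q^*/22$.

Every path satisfies $r^*(x)\le\eta^2Q(x)/8$. Thus (1) gives $\mathbb E\,Q(X)\ge\gamma Q^*/3$. Since $Q(X)\le Q^*$, the event $Q(X)\ge\gamma Q^*/6$ has probability at least $\gamma/6$. Repeat with fresh scenes and readings. These can be sampled in polynomial time with exponentially small error in total variation. ∎

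A *pattern* is a nonempty graph $G$ whose vertices are placed at elements of a finite set of *points*. Several vertices may share a point, but each vertex and its neighbors must lie at pairwise distinct points. For a set $\xi$ of points, let $G[\xi]$ be the subgraph induced by the vertices placed in $\xi$.

For a vertex $v$ at point $P$, call two of its neighbors *separated* if they both belong to $G[\xi\setminus\{P\}]$ and lie in different components of that graph. Let $\nu(v,\xi)$ be the largest number of disjoint separated pairs of neighbors of $v$.

**Lemma 3.** *Let $G$ be a pattern with $h$ vertices. If $\xi$ contains each point independently with the same probability $p'>0$, then*

$$
\frac1h\sum_v\mathbb E\,\nu(v,\xi)\le3\log_2h.
$$

*Proof.* First fix $\xi$, and fix a largest family of disjoint separated pairs for each $v\in G[\xi]$. Delete the points of $\xi$, together with their vertices, in uniformly random order. Call a pair of $v$ *live* if the point $P$ of $v$ is deleted before the points of both members. The three points are distinct, so this has probability $1/3$.

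Just before $P$ is deleted, the members of a live pair are connected through $v$. Just afterwards they are in different components, because the remaining graph is a subgraph of $G[\xi\setminus\{P\}]$. For at least one member, the component has shrunk to at most half its size. Charge the pair to that member.

A vertex has at most one neighbor at $P$, so it is charged at most once per deletion. Each charge halves its component, so it is charged at most $\log_2h$ times overall. Averaging over the order gives

$$
\sum_{v\in G[\xi]}\nu(v,\xi)\le3\,|G[\xi]|\log_2h,
$$

where $|G[\xi]|$ counts vertices.

Now take expectations over $\xi$. The value $\nu(v,\xi)$ does not depend on whether the point of $v$ is in $\xi$. The left side therefore becomes $p'\sum_v\mathbb E\,\nu(v,\xi)$, and the right side becomes $3p'h\log_2h$. ∎

We use the quasi-linear PCP theorem [15], [16], in the form of [11, Theorem 6]. There are constants $\varepsilon,D,c_0>0$ and a polynomial-time map from 3-CNF formulas with $m$ clauses to 3-CNF formulas with $n=O(m\log^{c_0}m)$ clauses, with these properties:

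- Every variable of the output occurs in at most $D$ clauses.
- Satisfiable formulas are mapped to satisfiable formulas.
- Unsatisfiable formulas are mapped to *far* formulas, in which every assignment violates more than $\varepsilon n$ clauses.

Under randomized ETH, satisfiable and far formulas therefore cannot be distinguished in time $2^{o(n/\log^{c_0}n)}$.

Given such a formula and the constant $a$ of Theorem 3, choose a prime $q\in[n^{1/7},2n^{1/7}]$ and set

$$
g=\lceil\log^{a+c_0+1}n\rceil,\qquad p=\frac1{gq},\qquad\delta=\Big\lceil\frac{120\log_2q}{\varepsilon p}\Big\rceil.
$$

The points are the elements of $\mathbb F_q^2$. Each point *holds* each clause independently with probability $p$. A *label* at a point is an assignment to the variables of the clauses it holds that satisfies all those clauses. A *consistent labeling* of a pattern gives each vertex a label at its point, so that adjacent vertices agree on their common variables.

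**Lemma 4.** *If the formula is far, then with probability $1-o(1)$, no pattern with at most $q^3$ vertices and minimum degree at least $\delta$ has a consistent labeling.*

*Proof.* Fix such a pattern $G$, with $h$ vertices. Let $\xi_C$ be the set of points that hold clause $C$. For a variable $i$, let $\xi_i=\bigcup_{C\ni i}\xi_C$. This set contains each point independently with a common probability, so Lemma 3 applies to it.

Let $N(v,C)$ count the neighbors of $v$ at points of $\xi_C$. The neighbors lie at distinct points, so this count is binomial with mean at least $p\delta$. Call $(v,C)$ *bad* if

$$
N(v,C)\le\sum_{i\in C}\nu(v,\xi_i).
$$

This condition does not involve a labeling.

For a bad pair, the left side is at most $p\delta/2$ or the right side is at least $p\delta/2$. Apply Chebyshev's inequality to the first event, and Markov's inequality with Lemma 3 to the second. The expected fraction of bad pairs is at most

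$$
\frac{4+18\log_2h}{p\delta}\le\frac{58\log_2q}{p\delta}\le\frac\varepsilon2.
$$

The $n$ sets $\xi_C$ are independent. Changing one of them affects only pairs whose clause shares a variable with $C$, so it changes the fraction by at most $3D/n$. By McDiarmid's inequality, the fraction exceeds $\varepsilon$ with probability at most $\exp(-\varepsilon^2n/(18D^2))$.

There are $2^{O(q^6)}=2^{o(n)}$ patterns to consider. With probability $1-o(1)$, each of them therefore has a vertex $v$ for which at most $\varepsilon n$ pairs $(v,C)$ are bad.

Suppose one of these patterns has a consistent labeling, and take such a vertex $v$, at point $P$. Give each variable its majority value among the neighbors of $v$ whose labels assign it, breaking ties arbitrarily. The value of variable $i$ is constant on each component of $G[\xi_i\setminus\{P\}]$. Pairing the minority neighbors with distinct majority neighbors shows that there are at most $\nu(v,\xi_i)$ minority neighbors.

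If $(v,C)$ is not bad, some neighbor at a point holding $C$ is therefore in the majority on every variable of $C$. Its label satisfies $C$, and so does the majority assignment. This assignment violates at most $\varepsilon n$ clauses, a contradiction. ∎

***Proof of Theorem 3.*** *Construction.* There is one voxel $(P,\sigma)$ for each point $P$ and each label $\sigma$ at $P$. There is one step for each of the $k=q^2$ nonvertical lines in $\mathbb F_q^2$. Each line has $q$ points, each point lies on $q$ lines, and two points share at most one line.

A candidate for line $\ell$ is an assignment $\tau$ to the variables of the clauses held on $\ell$ that satisfies all those clauses. Its footprint consists of the $q$ voxels $(P,\tau|_P)$ for $P\in\ell$, where $\tau|_P$ is the induced label. If a line has no candidate, the formula is unsatisfiable and we reject.

Set $\eta=1/q$. Since $m_v\le q$, Lemma 2 applies with $f=q$. By a Chernoff bound, every line holds at most $2n/g$ clauses with probability $1-o(1)$. We abort otherwise. Each step then has at most $2^{6n/g}$ candidates. Since $q=o(n/g)$, the instance, including the copies of Lemma 2, has size and construction time $2^{O(n/g)}$.

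*Satisfiable formulas.* Restrict one satisfying assignment to every line. This path sees $q^2$ voxels $q$ times each, so $Q^*\ge q^4$.

*Far formulas.* Assume the conclusion of Lemma 4 and fix any path. It sees at most $q^3$ voxels. Join two of them if they belong to a common footprint on the path.

Adjacent voxels lie at distinct points. A voxel at $P$ has at most one neighbor at any other point $P'$, because at most one line contains both points and its chosen footprint has one voxel at $P'$. The graph is thus a consistently labeled pattern, and so is each of its nonempty subgraphs.

By Lemma 4, every such subgraph has a vertex of degree less than $\delta$. Removing these vertices one at a time shows that every set $U$ of seen voxels spans $e(U)\le\delta|U|$ edges.

Let $n_\ell$ count the voxels of $U$ in the footprint chosen for $\ell$. Each edge belongs to exactly one chosen footprint. The Cauchy–Schwarz inequality gives

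$$
\Big(\sum_{v\in U}m_v\Big)^2=\Big(\sum_\ell n_\ell\Big)^2\le q^2\sum_\ell n_\ell^2
=q^2\Big(\sum_{v\in U}m_v+2e(U)\Big)\le q^2(q+2\delta)|U|.
$$

Take $U$ to be the $j$ voxels that are seen most often. The $j$th largest multiplicity then satisfies $m_{(j)}^2\le q^2(q+2\delta)/j$. Summing over $j\le q^3$ yields

$$
Q^*\le q^2(q+2\delta)(1+3\ln q)=O\big(q^3\log^{a+c_0+3}n\big). \tag{5}
$$

*Distinguishing the cases.* Let $b=a+c_0+4$, and suppose a planner has ratio at least $\gamma=(\log k)^b/q$. Run the procedure of Lemma 2, and accept if it finds a path with $Q\ge q^3(\log k)^b/6$.

A satisfiable formula is accepted with probability at least $0.9-o(1)$. By (5), a far formula is accepted with probability $o(1)$. The total running time is

$$
2^{O(n\log^an/g)}=2^{O(n/\log^{c_0+1}n)},
$$

which contradicts randomized ETH. ∎

***Proof of Theorem 4.*** Let $t=\lfloor1/\eta\rfloor$. We use the following consequence of the PCP and parallel repetition theorems [13], [17]. A label cover instance is a simple biregular bipartite graph with a map $\pi_{sw}$ from left labels to right labels on each edge $sw$. A labeling satisfies the edge if $\pi_{sw}$ maps the label of $s$ to that of $w$. With degrees and alphabets bounded in terms of $t$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than a $1/t$ fraction of the edges. We may assume that the right degree exceeds $t$, since one edge at each right vertex can always be satisfied.

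Create a step for each left vertex $s$, with its labels as candidates. A *test* $(w,S)$ consists of a right vertex $w$ and a set $S$ of $t$ of its neighbors. Let $K$ be the number of tests. Create a voxel $(w,S,\sigma)$ for each test and each right label $\sigma$. Candidate $\alpha$ at step $s$ sees $(w,S,\pi_{sw}(\alpha))$ for every test with $s\in S$. Footprints have bounded size and $m_v\le t$, so Lemma 2 produces an instance of polynomial size.

A satisfying labeling gives $Q=Kt^2$. In general,

$$
Q(x)=Kt\big(1+(t-1)\kappa\big),
$$

where $\kappa$ is the probability that two distinct random neighbors of a random right vertex project to the same label. Giving each right vertex its most frequent projected label satisfies at least a $\kappa$ fraction of the edges. In the negative case, therefore, $\kappa<1/t$ and $Q^*<2Kt$.

Since $24\eta\ge12/t$, Lemma 2 turns a planner with ratio $24\eta$ into a procedure that finds $Q\ge2Kt$ in the satisfiable case. A polynomial-time planner would give $\mathrm{NP}\subseteq\mathrm{BPP}$. An efficient planner would decide 3-SAT in randomized quasi-polynomial time, contradicting randomized ETH. ∎

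***Proof of Remark 6.*** Use the last construction with $t=\lfloor1/\eta\rfloor\ge5$, no copies, and all readings equal to $+1$. By (2), the best gain is at least $Kt^2\eta^2/11$ in the satisfiable case and less than $Kt\eta^2/4$ in the negative case.

Add $3Kt$ voxels with prior log-odds $\eta$, and one forced view that reads $-1$ on each of them. Every path loses $3Kt\,\psi(\eta)$. This amount lies in $[3Kt\eta^2/11,\ 3Kt\eta^2/8]$, which is strictly between the two bounds. The best gain is therefore positive exactly in the satisfiable case. ∎

## References

[1] S. He, Y. Tao, I. Spasojevic, V. Kumar and P. Chaudhari, "An active perception game for robust exploration," arXiv:2404.00769, 2024.

[2] A. Singh, A. Krause, C. Guestrin and W. J. Kaiser, "Efficient informative sensing using multiple robots," *J. Artificial Intelligence Research*, vol. 34, 2009.

[3] A. Krause and C. Guestrin, "Near-optimal nonmyopic value of information in graphical models," *UAI*, 2005.

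[4] M. L. Fisher, G. L. Nemhauser and L. A. Wolsey, "An analysis of approximations for maximizing submodular set functions II," *Mathematical Programming Study*, vol. 8, 1978.

[5] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," *FOCS*, 2005.

[6] H. Kamata, S. A. Munro and F. Homma, "B³-Seg: Camera-free, training-free 3DGS segmentation via analytic EIG and Beta-Bernoulli Bayesian updates," arXiv:2602.17134, 2026.

[7] V. Pandey, A. Mollaei Khass and N. Motee, "LiTe-GS: Oracle-efficient next best view selection for 3D Gaussian splatting," arXiv:2609.30393, 2026.

[8] M. R. DeWeese and M. Meister, "How to measure the information gained from one symbol," *Network: Computation in Neural Systems*, vol. 10, 1999.

[9] Y. Chen, S. H. Hassani, A. Karbasi and A. Krause, "Sequential information maximization: When is greedy near-optimal?" *COLT*, 2015.

[10] S. O. Chan, D. Papailiopoulos and A. Rubinstein, "On the worst-case approximability of sparse PCA," arXiv:1507.05950, 2015.

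[11] I. Dinur and P. Manurangsi, "ETH-hardness of approximating 2-CSPs and directed Steiner network," arXiv:1805.03867, 2018.

[12] O. Goldreich, H. Karloff, L. J. Schulman and L. Trevisan, "Lower bounds for linear locally decodable codes and private information retrieval," *Computational Complexity*, vol. 15, 2006.

[13] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

[14] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Computer and System Sciences*, vol. 63, 2001.

[15] I. Dinur, "The PCP theorem by gap amplification," *J. ACM*, vol. 54, 2007.

[16] E. Ben-Sasson and M. Sudan, "Short PCPs with polylog query complexity," *SIAM J. Computing*, vol. 38, 2008.

[17] R. Raz, "A parallel repetition theorem," *SIAM J. Computing*, vol. 27, 1998.
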